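\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[numbers,sort]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Learning how to certify updates to machine learning algorithms under adaptive distributional shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To approve a modified model when it is submitted, a regulator must estimate its risk from monitoring data that the developer has already seen.
This calls for an estimate that is accurate for all permitted models at once.
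If the population reacts to past data, empirical risks are not accurate in this sense, even for threshold classifiers and even when no model's risk changes over time.
We show that a different estimator is.
It applies to every model class and bounded loss definable in an o-minimal structure, which includes linear classifiers, forests of bounded size, and standard neural networks with unrestricted weights.
Suppose the loss class has pseudo-dimension $d$, each time point supplies $n$ observations, and risks move adaptively by at most $V$ per time point.
Once $V/n$ is below a class-dependent threshold, the uniform error is $O((dV/n)^{1/3}+V)$, with a universal constant and no logarithmic factor.
For classification, this is the minimax rate even when the data are independent.
The resulting approval policy needs no waiting period or secret data, and controls the risk at each time point.
We also show that the estimator cannot ignore the order of the data, and that finite VC dimension cannot replace definability.
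\end{abstract}

\section{Introduction}

The US Food and Drug Administration has proposed letting manufacturers update machine learning (ML) software after approval, provided that they specify in advance which modifications are permitted and how these will be evaluated \citep{fda}.
The performance-based part of this Algorithm Change Protocol is called the pACP.
A good pACP deploys improvements promptly and prevents ``bio-creep,'' in which a series of approvals ends in a model worse than an earlier one \citep{fes}.
\citet{feng} studied this task in a demanding setting: the developer may react to all past data, and so may the patient population, as long as no permitted model's risk changes by more than $V$ per time point.
That work bounds the average risk of a policy that can abstain, assuming valid upper confidence bounds for the risks of the submitted models.

Obtaining those bounds is a problem in its own right.
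The regulator can freeze a model and wait for new data, which delays every improvement.
It can rely on a validation split, which requires the developer's cooperation, or on a reusable holdout, which requires secrecy \citep{dwork}.
None of this would be needed if past data gave an accurate estimate of the current risk of \emph{every} permitted model.
We call such an estimate a \emph{certificate}.

For independent observations, empirical risks over a recent window are a certificate.
This underlies the classical $(dV)^{1/3}$ rate for learning a class of VC dimension $d$ under drift \citep{barve,long,mohri}, including when $V$ is unknown \citep{mazzetto}.
Adaptive shifts destroy the argument.
Consider threshold classifiers, with one observation per time point.
Let the labels be fair coin flips, and let the covariates perform a binary search guided by the past labels.
Every classifier has risk $1/2$ at every time, so $V=0$, yet some threshold fits the data perfectly.
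In general, empirical averages of binary functions converge uniformly to their average conditional means, for all processes, only if the class has finite Littlestone dimension \citep{rst,alln}.
Bounds for dependent data based on sequential complexities \citep{kuznetsov} are therefore vacuous, in the worst case, for the error rate of a linear classifier.
Other guarantees restrict the process further, through mixing \citep{hanneke}, smoothness relative to a base measure \citep{hrs,blanchard,bsr}, or a limited number of changes \citep{aberle}.
Bounded shifts imply none of these conditions.

In this paper, we construct a certificate under bounded adaptive shifts alone.
It exists for all models and losses that can be described by a finite formula in real parameters, in the sense of o-minimality.
Its leading error term is the same as for independent data, up to a universal constant.
For example, if the conditional risks are constant but the process is otherwise arbitrary, then $m$ observations give uniform error $O(\sqrt{d/m})$ for large $m$.
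Estimators that improve on empirical averages are known for independent data \citep{bartl}.
To our knowledge, no consistent certificate was known in the present setting, even for linear classifiers.

The construction has two stages.
The first reduces the model class to polynomially many representatives by a randomized form of quantifier elimination.
It draws on elimination by test points \citep{ferrante}, on definable cell decompositions \citep{basu,cgs}, and on the idea of covering a class by containers \citep{braverman}.
The second evaluates the representatives without paying for a union bound over them.
It applies the reweighting method of \citet{chazelle} and the packing bound of \citet{haussler} at a sequence of scales, using later data for coarser scales.

Section~\ref{sec:setup} describes the setting.
Section~\ref{sec:method} gives the certificate, its error bound, and the resulting pACP.
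Section~\ref{sec:limits} gives three lower bounds.
The Supplement contains the proofs of the theorems and propositions.

\section{Approval process with public monitoring data}
\label{sec:setup}

We use the cycle studied by \citet{feng}.
At each time $t=1,2,\dots$, the developer submits a model, the pACP decides what to deploy, and a batch of monitoring data is collected.

\paragraph{Patient population}
Let $\mathcal F_{t-1}$ contain everything that happens before batch $t$ is drawn, including the submission and approval at time $t$.
The distribution $P_t$ of covariates and outcome $(X,Y)$ is $\mathcal F_{t-1}$-measurable.
Given $\mathcal F_{t-1}$, batch $t$ consists of $n$ independent draws from $P_t$.
The case $n=1$ is allowed.

\paragraph{Model developer}
The permitted models are $\mathcal G=\{g_\beta:\beta\in\R^k\}$, and the loss $\ell$ takes values in $[0,1]$.
The risk at time $t$ is
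\[
R_t(\beta)=\E_{P_t}\ell(g_\beta(X),Y).
\]
The developer chooses its submission $\beta_t$ in any way it likes, knowing all past data and all of the regulator's calculations.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^j$, called \emph{definable} sets.
It contains the semialgebraic sets and is closed under finite unions, complements, products, and coordinate projections.
Its subsets of $\R$ are finite unions of points and intervals \citep{dries}.
A function is definable if its graph is.

\begin{assumption}[Definable loss]\label{as:def}
The function $(\beta,x,y)\mapsto\ell(g_\beta(x),y)$ is definable in an o-minimal structure.
\end{assumption}

By the theorem of \citet{wilkie}, this holds whenever the loss is computed by a bounded number of arithmetic operations, comparisons, exponentials, and logarithms.
Examples are logistic regression, forests of bounded size, and networks of a fixed architecture with ReLU, sigmoid, or softmax units.
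The zero-one loss is allowed.
Weights and covariates may be unbounded, and no continuity is required.

We attach an independent, public variable $U$, uniform on $[0,1]$, to each observation.
For $\omega=(x,y,u)$, define
\[
F(\beta,\omega)=\one\{\ell(g_\beta(x),y)>u\}.
\]
Its mean at time $t$ is $R_t(\beta)$.
Let $d$ be the VC dimension of $\{F(\beta,\cdot)\}$, that is, the pseudo-dimension of the loss class.
It is finite under Assumption~\ref{as:def} \citep{laskowski}.
For binary classifiers with zero-one loss, it is the VC dimension of $\mathcal G$.

\paragraph{Distributional shifts}
We bound shifts in the maximum mean discrepancy of the loss class.
This is the weakest case, window size one, of the assumption in \citet{feng}.

\begin{assumption}[Bounded shifts]\label{as:drift}
Almost surely, $\sup_\beta|R_{t+1}(\beta)-R_t(\beta)|\le V$ for all $t$.
\end{assumption}

Consecutive distributions may be mutually singular, even when $V=0$.

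\paragraph{An abstention option}
The pACP may abstain at a known cost $\delta\in(0,1)$.
We treat abstention as candidate $0$, with risk $\delta$ at all times.

\paragraph{pACP}
At time $t$, the pACP deploys one of the candidates $0,1,\dots,t$.
We want its risk to be at most $\delta$ and close to the smallest current risk among all submissions, including the newest.

\section{Learning how to certify}
\label{sec:method}

We read the observations $\omega_1,\omega_2,\dots$ of a recent window in order of arrival.
Let $Q_i(\beta)$ be the mean of $F(\beta,\omega_i)$ under the conditional law of $\omega_i$ given everything before it.
Thus $Q_i=R_s$ when $\omega_i$ is in batch $s$.

\subsection{A family of containers}

The first stage produces sets $A\subseteq\R^k$, called \emph{containers}, and a finite nonempty set of \emph{witnesses} $W_A\subseteq A$ for each.
They are designed to have two properties.
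The worst witness in a container is nearly its worst model.
Also, every model belongs to some container in which no model is much worse than it.
The risk of any model can then be recovered from the risks of the witnesses.

We cannot obtain containers by grouping models that agree on past data, since future data may have a different support.
We use a weaker fact that survives adaptivity.
If the risk changes noticeably between two points of a fixed curve of models, then each observation has a noticeable chance of changing the value of $F$ somewhere between them.
Definability bounds the number of such change points and lets us substitute them for the parameters one at a time.

Say that the observations form a \emph{$\gamma$-stream for $R$} if, almost surely, $\sup_\beta|Q_i(\beta)-R(\beta)|\le\gamma$ for all $i$.

\begin{proposition}\label{prop:containers}
Under Assumption~\ref{as:def}, there is an integer $K\ge1$ with the following property.
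For each integer $r\ge2$, there is a procedure that reads $Kr$ observations and returns at most $r^K$ containers, with at most $r^K$ witnesses in total.
Let $R(\beta)$ be the mean of $F(\beta,\cdot)$ under any fixed distribution, and let $\gamma\ge1/r$.
On any $\gamma$-stream for $R$, with probability at least $1-r^Ke^{-\gamma r}$, the containers cover $\R^k$ and
\begin{equation}\label{eq:minmax}
\sup_{\beta}\Big|R(\beta)-\min_{A\ni\beta}\max_{h\in W_A}R(h)\Big|\le K\gamma .
\end{equation}
\end{proposition}

The procedure knows neither $R$ nor $\gamma$.
Its sampling error is of order $(\ln r)/r$, so it will not affect the leading term.

\subsection{Estimating the risks of the witnesses}

Averaging later observations would estimate the risks of $N$ witnesses to within order $\sqrt{\ln N/m}$.
This would put both $K$ and a logarithm in the leading term.
Instead, we compare each witness with a random proxy from a smaller set.
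The proxies are updated so that every witness rarely disagrees with its proxy.
Their risks are then estimated recursively.
Write $\|\cdot\|_D$ for the $L^D$ norm.

\begin{proposition}\label{prop:finite}
Let $H\subset\R^k$ be a fixed set of $N\ge1$ points, and let $D\ge\max(d,1)$ be an integer.
Suppose $\sup_\beta|Q_{i+1}(\beta)-Q_i(\beta)|\le v_i$ for constants $v_i$ with $\sum_{i<m}v_i\le\Delta$.
There is an estimator $\tilde R$ based on $m$ observations, not depending on the $v_i$, such that
\[
\Big\|\max_{h\in H}|\tilde R(h)-Q_1(h)|\Big\|_D
\le C_1\Big(\sqrt{\frac Dm}+\frac{\ln(2N)}m\Big)+\Delta ,
\]
where $C_1$ is a universal constant.
\end{proposition}

\subsection{Approving modifications on submission}

Algorithm~\ref{algo} combines the two stages.
If the window is so short that $r<2$, it returns $\hat R_t=0$.

\begin{algorithm}[h]
\DontPrintSemicolon
List the $m=nw$ observations of batches $t-w,\dots,t-1$ in order. Set $r=\lfloor m/(2K^2)\rfloor$.\;
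Apply Proposition~\ref{prop:containers} to the first $Kr$ observations. Let $H=\bigcup_AW_A$.\;
Apply Proposition~\ref{prop:finite} to $H$ and the remaining observations, with $D=d+\lceil\ln(2/\alpha)\rceil$.\;
Return $\hat R_t(\beta)=\min_{A\ni\beta}\max_{h\in W_A}\tilde R(h)$, where an empty minimum equals $1$.\;
\caption{The certificate at time $t$, for window size $w$ and level $\alpha$.}
\label{algo}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds.
Under Assumption~\ref{as:def}, there is a constant $\kappa$, depending only on $\mathcal G$ and $\ell$, such that for all $n,w\ge1$, $\alpha\in(0,1/2]$, $V\ge0$, and $t>w$, and every process satisfying Assumption~\ref{as:drift},
\[
\Pr\Big(\sup_{\beta\in\R^k}|\hat R_t(\beta)-R_t(\beta)|>\epsilon\Big)\le\alpha ,
\]
where
\begin{equation}\label{eq:eps}
\epsilon=C\sqrt{\frac{d+\ln(1/\alpha)}{nw}}+6wV+\kappa\,\frac{\ln(nw/\alpha)}{nw}.
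\end{equation}
\end{theorem}

The first two terms are those of the usual bound for independent data.
Let $d_\alpha=d+\ln(1/\alpha)$ and, for $V>0$, take $w=\lceil(d_\alpha/(nV^2))^{1/3}\rceil$.
Then $nw\ge(d_\alpha n^2/V^2)^{1/3}$.
Once $V/n$ is below a threshold depending only on $\kappa$ and $\alpha$, the last term of \eqref{eq:eps} is at most $\sqrt{d_\alpha/(nw)}$, and so
\begin{equation}\label{eq:rate}
\epsilon\le(C+7)\Big(\frac{d_\alpha V}{n}\Big)^{1/3}+6V .
\end{equation}

The pACP abstains for the first $w$ time points.
Afterwards, it assigns the bound $\delta$ to abstention and the bound $\hat R_t(\beta_j)+\epsilon$ to submission $j$, and deploys the candidate with the smallest bound.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:main}, for any developer and each $t>w$, the deployed risk is at most
\[
\min\Big\{\delta,\ \min_{1\le j\le t}R_t(\beta_j)+2\epsilon\Big\}
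\]
with probability at least $1-\alpha$.
If the developer submits a minimizer of $\hat R_t$, the inner minimum can be replaced by $\inf_\beta R_t(\beta)$.
The expected average risk over any horizon is at most $\delta+\alpha$.
\end{corollary}

\begin{proof}
When the certificate has error at most $\epsilon$, each submission's bound lies between its risk and its risk plus $2\epsilon$.
This gives the first claim.
The function $\hat R_t$ takes finitely many values, and its minimum is at most $\inf_\beta R_t(\beta)+\epsilon$, which gives the second.
The third holds because risks are at most one.
\end{proof}

The comparison is with the current risk of every earlier submission, so the margin $2\epsilon$ does not accumulate over approvals.

\section{Limits of certification}
\label{sec:limits}

In this section, we consider binary classifiers with zero-one loss.
Estimators may be randomized, and the \emph{error} of an estimator is $\sup_\beta|\hat R_t(\beta)-R_t(\beta)|$.

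First, the rate \eqref{eq:rate} is optimal up to a constant at any fixed level $\alpha<1/7$.
The following is the batch version of a classical bound \citep{barve,mazzetto}, included for completeness.

\begin{proposition}\label{prop:lower}
Let $d\ge1$ and $V>0$.
For every $n$, $t$, and estimator based on batches $1,\dots,t-1$, there is a nonrandom sequence of distributions satisfying Assumption~\ref{as:drift} under which, with probability at least $1/7$, the error is at least
\[
\tfrac1{32}\min\big\{1,\max\{V,(dV/n)^{1/3}\}\big\}.
\]
\end{proposition}

Second, the order of the data is needed.
The next result applies to empirical risks, to cross-validation with random folds, and to the bootstrap.

\begin{theorem}\label{thm:order}
Let $n=1$, and suppose $\mathcal G$ has infinite Littlestone dimension.
Consider any $t>w\ge1$ and any estimator that depends only on the unordered collection of the last $w$ observations.
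There is a process with $V=0$ under which its error is at least $1/4$ with probability at least $1/3$.
\end{theorem}

Third, finite VC dimension cannot replace Assumption~\ref{as:def}, whatever the batch size.

\begin{theorem}\label{thm:integer}
Let $k>n$, and consider the classifiers $g_\beta(x_0,x)=\one\{\beta^\top x\ge x_0\}$ with $\beta\in\Z^k$.
For every $V>0$, $t$, and estimator based on batches $1,\dots,t-1$, there is a process satisfying Assumption~\ref{as:drift} for this class under which the error is at least $1/5$ with probability at least $1/3$.
\end{theorem}

The same classifiers with real weights are covered by Theorem~\ref{thm:main}.
There is no contradiction, because Assumption~\ref{as:drift} permits more shifts when the class is smaller.

\section{Discussion}

For definable model classes, adaptive shifts do not change the leading rate at which all risks can be estimated, although they do change which estimators work.
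A regulator can publish its monitoring data and still evaluate each modification on submission.

The result is statistical.
We have not bounded $\kappa$ explicitly, our proof may make it very large, and Algorithm~\ref{algo} is not meant for direct use on large networks.
Finding efficient certificates with a moderate second-order term remains open.
So does an exact description of the classes that admit certificates.
Theorems~\ref{thm:main} and~\ref{thm:integer} show that this property does not pass to subclasses.

\citet{feng} also asks about tracking performance across subpopulations.
Our proof uses only that the loss is a bounded definable function of a parameter and an observation.
We may therefore multiply the loss by the indicator of a subgroup from a definable family, and append the subgroup's parameters to $\beta$.
If Assumption~\ref{as:drift} holds for the enlarged family, Theorem~\ref{thm:main} covers all of these subgroup losses at once.

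\appendix
\section*{Supplement}

\section{Constructing the containers}

A \emph{definable family} of maps is obtained from one definable map by fixing some of its arguments at arbitrary values.
Families of sets are defined in the same way.
We use three standard facts \citep[Chapters 1 and 3]{dries}.
Anything specified by a first-order formula in definable sets is definable.
Definable sets are Borel.
The sets in a definable family of subsets of $\R$ have a uniformly bounded number of boundary points.
We take the probability space to be complete, so that the suprema below are measurable.

Throughout this section, the data form a $\gamma$-stream for a fixed $R$, with $\gamma>0$.
They are read in \emph{blocks} of $r\ge2$ observations, and we write $p=e^{-\gamma r}$.
Given the earlier blocks, the later ones are again a $\gamma$-stream for $R$.
A statement about fixed maps therefore applies conditionally to maps built from earlier blocks.

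\subsection{Cutting along one variable}

The \emph{pieces} of a finite set $B\subset\R$ are its points and the open intervals that make up its complement.

\begin{lemma}\label{lem:piece}
Fix $S:\R\to\R$, $s^*\in\R$, and $\Gamma\ge0$.
Let $B$ be a random finite set.
Suppose that, for each $s$ with $S(s)>S(s^*)+\Gamma$, the set $B$ misses the closed interval between $s^*$ and $s$ with probability at most $q$.
Then, with probability at least $1-2q$, we have $S\le S(s^*)+\Gamma$ on the piece containing $s^*$.
\end{lemma}

\begin{proof}
Suppose $E=\{s>s^*:S(s)>S(s^*)+\Gamma\}$ is nonempty.
Let $s_+=\inf E$, and choose a nonincreasing sequence $s_j\in E$ converging to $s_+$.
The events that $B$ misses $[s^*,s_j]$ increase with $j$.
Since $B$ is finite, their union is the event that $B$ misses $[s^*,s_+]$, which thus has probability at most $q$.
Outside this event, the piece containing $s^*$ is either $\{s^*\}$ or an open interval with right endpoint at most $s_+$.
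In both cases it avoids $E$.
The same argument applies on the left.
\end{proof}

Let $\Psi$ be a finite list of maps $\psi:\R^a\times\R\to\R^k$ from a definable family.
For all $\psi$, $\zeta$, and $\omega$, the set
\[
\{s:F(\psi(\zeta,s),\omega)=1\}
\]
has at most $N_0$ boundary points, where $N_0$ depends only on the family and $F$.
For $l\le N_0$, let $\xi_{\psi,\omega,l}(\zeta)$ be the $l$th smallest of them, or $0$ if there are fewer than $l$.

To \emph{cut $\Psi$ in the variable $s$}, read one block and form these functions for all $\psi\in\Psi$, all $\omega$ in the block, and all $l$.
Let $B(\zeta)$ be the set of their values at $\zeta$.
For fixed $\psi\in\Psi$, $\zeta$, and $s<s'$,
\begin{equation}\label{eq:cut}
|R(\psi(\zeta,s))-R(\psi(\zeta,s'))|\ge3\gamma
\quad\Longrightarrow\quad
\Pr\big(B(\zeta)\cap[s,s']=\emptyset\big)\le p .
\end{equation}
Indeed, the two conditional means differ by at least $\gamma$ at every observation.
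So the two values of $F$ differ with conditional probability at least $\gamma$, and whenever they do, there is a boundary point in $[s,s']$.

We also need to parametrize the pieces.
Fix a semialgebraic function $\iota(b,b',v)$, for $b,b'\in[-\infty,\infty]$ and $v\in\R$, that maps $\R$ onto $(b,b')$ when $b<b'$.
Let it equal $b$ when $b=b'$ is finite, and $0$ in the remaining cases.
A \emph{chart} is a function
\[
\sigma(\zeta,v)=\iota(\xi(\zeta),\xi'(\zeta),v),
\]
where each of $\xi,\xi'$ is one of the functions above or $\pm\infty$.
There are at most $(N_0r|\Psi|+2)^2$ charts.
They lie in a definable family that depends only on $F$ and the family containing $\Psi$.
For every $\zeta$, each piece of $B(\zeta)$ equals $\sigma(\zeta,\R)$ for some chart.

\subsection{Eliminating variables}

For $\Phi:\R^a\times\R^b\to\R^k$, regard $\Phi(\zeta,\R^b)$ as a set of models indexed by $\zeta$.
Its worst risk is
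\[
S_\Phi(\zeta)=\sup_{y\in\R^b}R(\Phi(\zeta,y)).
\]
Given a definable family of inputs $\Phi$, a \emph{procedure of order $K$} reads at most $K$ blocks and returns a nonempty list of at most $r^K$ maps from one definable family.
The number $K$ and the output family may depend on the input family and $F$, but on nothing else.
The procedure uses neither $R$ nor $\gamma$.
When we apply a procedure to every member of a list, all members use the same new blocks.
Since $r\ge2$, a fixed number of such steps again has finite order.

\begin{lemma}[Witnesses]\label{lem:witness}
For every definable family of maps $\Phi:\R^a\times\R^b\to\R^k$, there is a procedure of some order $K$ that returns maps $\psi:\R^a\to\R^k$ with $\psi(\zeta)\in\Phi(\zeta,\R^b)$ for all $\zeta$.
For each fixed $\zeta$, with probability at least $1-Kp$,
\[
\max_\psi R(\psi(\zeta))\ge S_\Phi(\zeta)-K\gamma .
\]
\end{lemma}

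\begin{proof}
We use induction on $b$, for all families at once.
If $b=0$, return $\Phi$.
Otherwise, write the second argument as $(y,s)$ with $s\in\R$, and cut $\{\Phi\}$ in $s$.
For each chart, set
\[
\Phi_\sigma(\zeta,y)=\Phi\big(\zeta,(y,\sigma((\zeta,y),0))\big).
\]
Apply the inductive procedure to every $\Phi_\sigma$ and join the lists.
The required inclusion holds because $\Phi_\sigma(\zeta,\R^{b-1})\subseteq\Phi(\zeta,\R^b)$.

Fix $\zeta$, and choose $(y^*,s^*)$ with $R(\Phi(\zeta,(y^*,s^*)))\ge S_\Phi(\zeta)-\gamma$.
By \eqref{eq:cut}, Lemma~\ref{lem:piece} applies to $S(s)=-R(\Phi(\zeta,(y^*,s)))$ with $\Gamma=3\gamma$ and $q=p$.
With probability at least $1-2p$, the first chart representing the piece of $B(\zeta,y^*)$ that contains $s^*$ therefore satisfies
\[
S_{\Phi_\sigma}(\zeta)\ge R(\Phi_\sigma(\zeta,y^*))\ge S_\Phi(\zeta)-4\gamma .
\]
Apply the induction hypothesis to this $\Phi_\sigma$, conditionally on the first block.
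\end{proof}

The next lemma eliminates the index $\zeta$.
It replaces a set by the union of all sets along a piece, so that no model is lost.

\begin{lemma}[Containers]\label{lem:container}
For every definable family of maps $\Phi:\R^a\times\R^b\to\R^k$, there is a procedure of some order $K$ that returns maps $\R^{a+b}\to\R^k$ with the following property.
For each fixed $\zeta$, with probability at least $1-Kp$, the image $A$ of some returned map satisfies
\[
\Phi(\zeta,\R^b)\subseteq A
\qquad\text{and}\qquad
\sup_AR\le S_\Phi(\zeta)+K\gamma .
\]
\end{lemma}

\begin{proof}
We use induction on $a$, for all $b$ and all families.
If $a=0$, return $\Phi$.
Otherwise, write the first argument as $(\zeta',s)$ with $s\in\R$.
Run the procedure of Lemma~\ref{lem:witness}, of order $K_1$ say, to get a list $\Psi$.
Use the next block to cut $\Psi$ in $s$.
For each chart, set
\[
\Phi_\sigma(\zeta',(y,v))=\Phi\big((\zeta',\sigma(\zeta',v)),y\big).
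\]
Apply the inductive procedure to every $\Phi_\sigma$ and join the lists.

Fix $\zeta=(\zeta',s^*)$.
Put $S(s)=S_\Phi(\zeta',s)$ and $\Gamma=(K_1+3)\gamma$, and consider a fixed $s$ with $S(s)>S(s^*)+\Gamma$.
With probability at least $1-K_1p$, some $\psi\in\Psi$ satisfies
\[
R(\psi(\zeta',s))\ge S(s)-K_1\gamma>S(s^*)+3\gamma\ge R(\psi(\zeta',s^*))+3\gamma .
\]
The last inequality uses $\psi(\zeta)\in\Phi(\zeta,\R^b)$.
By \eqref{eq:cut}, applied conditionally on $\Psi$, the set $B(\zeta')$ misses the closed interval between $s^*$ and $s$ with overall probability at most $(K_1+1)p$.

By Lemma~\ref{lem:piece}, with probability at least $1-2(K_1+1)p$, we have $S\le S(s^*)+\Gamma$ on the piece containing $s^*$.
The first chart representing this piece then satisfies
\[
\Phi(\zeta,\R^b)\subseteq\Phi_\sigma(\zeta',\R^{b+1})
\qquad\text{and}\qquad
S_{\Phi_\sigma}(\zeta')\le S_\Phi(\zeta)+\Gamma .
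\]
Apply the induction hypothesis to $\Phi_\sigma$ and $\zeta'$, conditionally on the blocks read so far.
\end{proof}

\subsection{Covering every model}

Lemma~\ref{lem:container} handles one fixed set at a time.
To cover all models, we apply it to polynomially many cells.
The following decomposition is known \citep{basu,cgs}; we include a short proof.

\begin{lemma}\label{lem:cells}
For every definable binary function $F(\beta,\omega)$, there are a constant $K$ and a definable family of subsets of $\R^k$, called cells, with the following property.
For any $\omega_1,\dots,\omega_M$ with $M\ge2$, the space $\R^k$ is covered by at most $M^K$ cells, on each of which every $F(\cdot,\omega_i)$ is constant.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is trivial.
Write $\beta=(\beta',s)$, and cut the identity map in $s$ using $\omega_1,\dots,\omega_M$.
For each chart $\sigma$, index $i$, and value $e\in\{0,1\}$, consider this property of $\beta'$:
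\[
F((\beta',\sigma(\beta',v)),\omega_i)=e\quad\text{for all }v .
\]
These are polynomially many instances of one definable property.
By induction, polynomially many cells $C'$ cover $\R^{k-1}$, and each property has a constant truth value on each $C'$.

Take the sets $\{(\beta',\sigma(\beta',v)):\beta'\in C',\,v\in\R\}$ for those pairs $(C',\sigma)$ such that, for every $i$, the property holds on $C'$ for some $e$.
They lie in a definable family, and each $F(\cdot,\omega_i)$ is constant on each of them.
To cover $(\beta',s)$, choose $C'\ni\beta'$ and a chart for the piece of $B(\beta')$ containing $s$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:containers}]
Let $\{C_c\}$ be the family of cells.
Define $\Phi_0((c,\beta_0),y)$ to be $y$ if $y\in C_c$, and $\beta_0$ otherwise.
Every nonempty cell equals $\Phi_0(\zeta,\R^k)$ for some $\zeta$.
Apply Lemma~\ref{lem:container} to $\Phi_0$, and take the images of the returned maps as containers.
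On new blocks, apply Lemma~\ref{lem:witness} with $a=0$ to each returned map to obtain its witnesses.

For the analysis, the Vapnik--Chervonenkis theorem \citep{vc} gives polynomially many points, in $r$, over which the average of $F(\beta,\cdot)$ is within $1/r\le\gamma$ of $R(\beta)$ for all $\beta$.
Lemma~\ref{lem:cells} then gives polynomially many cells covering $\R^k$, on each of which $R$ varies by at most $2\gamma$.
These cells depend on $R$, but not on the stream.

Take a union bound over these cells in Lemma~\ref{lem:container}, and then over the containers in Lemma~\ref{lem:witness}.
For a constant $K_2$, both of the following hold outside an event of probability at most $r^{K_2}p$:
\begin{enumerate}
\item Each $\beta$ lies in a container $A$ with $\sup_AR\le R(\beta)+K_2\gamma$.
\item Each container $A$ has $\max_{W_A}R\ge\sup_AR-K_2\gamma$.
\end{enumerate}
Since $W_A\subseteq A$, the first statement bounds the minimum in \eqref{eq:minmax} above by $R(\beta)+K_2\gamma$.
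The second bounds it below by $R(\beta)-K_2\gamma$.
Choose $K\ge K_2$ large enough to cover the numbers of blocks, containers, and witnesses.
\end{proof}

\section{Proof for Proposition~\ref{prop:finite}}

\begin{lemma}\label{lem:proxy}
Let $H'\subseteq H$ have positive weights $u$, and let $\mu\in(0,1]$.
There is a distribution $\nu$ over maps $\pi:H'\to H'$ with $|\pi(H')|\le(30/\mu)^D$ such that, for every $\omega$,
\[
\sum_{h\in H'}u(h)\Pr_{\pi\sim\nu}\big(F(h,\omega)\ne F(\pi h,\omega)\big)\le\mu\sum_{h\in H'}u(h).
\]
\end{lemma}

\begin{proof}
By \citet{haussler}, for any distribution on $\omega$, a class of VC dimension at most $D$ has a $\mu$-cover in disagreement probability consisting of at most $e(D+1)(2e/\mu)^D\le(30/\mu)^D$ of its members.
Mapping each $h$ to a nearest member of the cover gives the inequality on average over that distribution.
There are finitely many maps and finitely many patterns $F(\cdot,\omega)$ on $H'$, so the minimax theorem gives the claim.
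\end{proof}

Fix a measurable choice of $\nu$ as a function of the weights.

\paragraph{The estimator}
If $m/D$ is below a sufficiently large universal constant, return $0$; the bound is then trivial.
Otherwise, let $J=\lceil\ln(m/D)\rceil$.
Divide the observations into consecutive segments numbered $J,J-1,\dots,0$, of lengths
\[
r_J=\lfloor m/2\rfloor,\qquad r_j=\Big\lfloor\frac{m}{4(j+1)^2}\Big\rfloor\quad(j<J).
\]
The lengths sum to at most $m$, and each is at least half of its unrounded value.
Put $\mu_j=e^{-j}$.

For a set $H'$ known at the start of segment $j$, we define an estimator $\tilde R^j_{H'}$ that uses segments $j,\dots,0$.
For $j=0$, it is the average of $Z_i(h)=F(h,\omega_i)$ over the segment.
For $j\ge1$, start with unit weights on $H'$.
Before observation $i$, choose $\nu_i$ by Lemma~\ref{lem:proxy}, using the current weights and $\mu_j$.
After the observation, set
\[
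Z_i(h)=F(h,\omega_i)-\E_{\pi\sim\nu_i}F(\pi h,\omega_i),
\]
and multiply the weight of $h$ by $\exp|Z_i(h)|$.
With the sum running over segment $j$, define
\[
\tilde R^j_{H'}(h)=\frac1{r_j}\sum_i\Big\{Z_i(h)+\E_{\pi\sim\nu_i}\tilde R^{j-1}_{\pi(H')}(\pi h)\Big\}.
\]
All recursive calls use the same later segments.
The final estimator is $\tilde R=\tilde R^J_H$.

\paragraph{Error within one segment}
Condition on the history before segment $j$.
For $j\ge1$, the quantity $|Z_i(h)|$ is the disagreement probability in Lemma~\ref{lem:proxy}, because $F$ is binary.
Since $e^x\le1+2x$ on $[0,1]$, each observation multiplies the total weight by at most $1+2\mu_j$.
Hence, for every $h\in H'$ and every data sequence,
\[
\sum_iZ_i(h)^2\le\sum_i|Z_i(h)|\le\ln|H'|+2\mu_jr_j .
\]
This also holds for $j=0$.

Let $L_J=\ln(2N)+D$, and $L_j=D(j+7)$ for $j<J$.
Every set used at a level $j<J$ has at most $(30e^{j+1})^D$ elements.
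So $\ln(2|H'|)+D\le L_j$ at all levels.
Put $b_j=L_j+2\mu_jr_j$ and
\[
M(h)=\sum_i\big(Z_i(h)-\E[Z_i(h)\mid\text{past}]\big).
\]
For $|\lambda|\le1/2$, the inequality $e^{x-x^2}\le1+x$ on $[-1/2,1/2]$ gives
\[
\E\big[e^{\lambda Z_i(h)-\lambda^2Z_i(h)^2}\mid\text{past}\big]\le e^{\lambda\E[Z_i(h)\mid\text{past}]} .
\]
It follows that $\E e^{\lambda M(h)}\le e^{\lambda^2b_j}$.
For $0<\lambda\le1/2$ and $x\ge0$, a union bound yields
\[
\Pr\big(\lambda\max_h|M(h)|>\ln(2|H'|)+\lambda^2b_j+x\big)\le e^{-x}.
\]
A standard exponential variable has $L^D$ norm at most $D$.
Taking $\lambda=\frac12\sqrt{L_j/b_j}$, we obtain
\begin{equation}\label{eq:mart}
\big\|\max_h|M(h)|\big\|_D\le\frac{L_j}\lambda+\lambda b_j\le4\Big(L_j+\sqrt{L_j\mu_jr_j}\Big).
\end{equation}

\paragraph{Combining the segments}
Let $Q^j$ be the conditional mean function at the first observation of segment $j$.
Let $\Delta_j$ be the sum of the $v_i$ with $i<m$ in that segment.
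For $j\ge1$, we have $\E[Z_i(h)\mid\text{past}]=Q_i(h)-\E_{\pi\sim\nu_i}Q_i(\pi h)$.
Therefore
\begin{align*}
\tilde R^j_{H'}(h)-Q^j(h)
={}&\frac{M(h)}{r_j}
+\frac1{r_j}\sum_i\E_{\pi\sim\nu_i}\big[\tilde R^{j-1}_{\pi(H')}(\pi h)-Q^{j-1}(\pi h)\big]\\
&+\frac1{r_j}\sum_i\Big\{Q_i(h)-Q^j(h)+\E_{\pi\sim\nu_i}\big[Q^{j-1}(\pi h)-Q_i(\pi h)\big]\Big\}.
\end{align*}
The last term has absolute value at most $\Delta_j$.
The middle term is bounded, uniformly in $h$, by an average of maximal errors at level $j-1$.
The sets and weights in that average are known before segment $j-1$ begins.
By conditional Jensen's inequality, its $L^D$ norm is at most the worst conditional $L^D$ error at level $j-1$.
In particular, no union bound over the recursive calls is needed.

At level $0$, the error is at most $\max_h|M(h)|/r_0+\Delta_0$.
Induction and \eqref{eq:mart} now give
\[
\Big\|\max_{h\in H}|\tilde R(h)-Q_1(h)|\Big\|_D
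\le4\sum_{j=0}^J\Big(\frac{L_j}{r_j}+\sqrt{\frac{L_j\mu_j}{r_j}}\Big)+\Delta .
\]
The summand with $j=J$ is at most $2L_J/r_J+\mu_J=O((\ln(2N)+D)/m)$.
The others sum to
\[
O\Big(\frac{DJ^4}{m}+\sqrt{\frac Dm}\sum_{j\ge0}(j+7)^{3/2}e^{-j/2}\Big)=O\Big(\sqrt{\frac Dm}\Big),
\]
because $J^4=O(\sqrt{m/D})$.
All implied constants are universal. \qed

\section{Proof for Theorem~\ref{thm:main}}

If $r<2$, then $m<4K^2$, and a large enough $\kappa$ makes $\epsilon\ge1$.
So assume $r\ge2$, in which case $r\ge m/(4K^2)$.

Condition on $\mathcal F_{t-w-1}$, which fixes $R=R_{t-w}$.
The first $Kr$ observations cross at most $Kr/n\le w/(2K)$ batch boundaries.
They thus form a $\gamma$-stream for $R$ with
\[
\gamma=\frac{wV}{2K}+\frac{K\ln r+\ln(2/\alpha)}{r}\ge\frac1r .
\]
By Proposition~\ref{prop:containers}, inequality \eqref{eq:minmax} holds with probability at least $1-\alpha/2$.

Next, condition on everything before observation $Kr+1$.
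This fixes $H$, which has at most $r^K$ elements.
At least $m/2$ observations remain, and their drift bounds sum to at most $wV$.
By Proposition~\ref{prop:finite} and Markov's inequality, with probability at least $1-e^{-D}\ge1-\alpha/2$,
\[
\max_{h\in H}|\tilde R(h)-Q_{Kr+1}(h)|
\le eC_1\Big(\sqrt{\frac{2D}m}+\frac{2\ln(2r^K)}m\Big)+e\,wV .
\]
Both $Q_{Kr+1}$ and $R_t$ are uniformly within $wV$ of $R$.
A minimum of maxima changes by no more than the largest change in its arguments.
Hence, with probability at least $1-\alpha$,
\[
\sup_\beta|\hat R_t(\beta)-R_t(\beta)|
\le K\gamma+eC_1\Big(\sqrt{\frac{2D}m}+\frac{2\ln(2r^K)}m\Big)+(e+2)wV .
\]
After substituting $\gamma$, the coefficient of $wV$ is $e+5/2<6$.
The square-root term is at most a universal multiple of $\sqrt{(d+\ln(1/\alpha))/m}$.
The remaining terms are at most $\kappa\ln(m/\alpha)/m$, for a $\kappa$ depending only on $K$. \qed

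\section{Proofs for the lower bounds}

\begin{proof}[Proof for Proposition~\ref{prop:lower}]
Let $X$ be uniform on shattered points $x_1,\dots,x_d$.
Put
\[
a=\tfrac14\min\big\{1,\max\{V,(dV/n)^{1/3}\}\big\}.
\]
For signs $\tau\in\{\pm1\}^d$ and times $s\le t$, let
\[
P_s(Y=1\mid X=x_j)=\tfrac12+\tau_j\,(a-(t-s)V)_+ .
\]
Keep the distribution fixed after time $t$.
Assumption~\ref{as:drift} holds.

Flipping one sign changes the law of the observed data by a Kullback--Leibler divergence of at most
\[
\frac{16n}d\sum_{i\ge1}(a-iV)_+^2 .
\]
This is zero if $a\le V$, and otherwise at most $16na^3/(3dV)\le1/12$.
By Pinsker's inequality, for uniform $\tau$, any estimate of the signs gets an expected fraction of at least $1/4$ of them wrong.
The fraction is therefore at least $1/8$ with probability at least $1/7$.

Estimate $\tau$ by minimizing $\hat R_t$ over $2^d$ classifiers that realize all labelings.
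The excess risk of the minimizer is $2a$ times the fraction of wrong signs, and it is at most twice the error of $\hat R_t$.
So for some $\tau$, the error is at least $a/8$ with probability at least $1/7$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:order}]
We use a Ramsey argument in the manner of \citet{almm}.
By a theorem of Shelah, also proved there, infinite Littlestone dimension gives for every $M$ points $x_1,\dots,x_M$ and parameters $h_0,\dots,h_M$ with $g_{h_l}(x_i)=\one\{i>l\}$.

For a set $S$ of $w$ of these points and $j\in\{0,\dots,w\}$, label the first $j$ points $0$ and the others $1$.
Let $\phi_j(S)$ be the probability, on these data, of the event
\[
E=\Big\{\min_l\hat R_t(h_l)\le\tfrac14\Big\}.
\]
Color $S$ by the vector $(\lfloor12\phi_j(S)\rfloor)_{j}$.
The number of colors does not depend on $M$.
For large $M$, Ramsey's theorem gives an even number $M'\ge\max(2^w,12w^2)$ of points all of whose $w$-subsets have the same color.

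Consider two processes on these $M'$ points.
In process 0, labels are independent fair bits.
During the window, the covariates perform a binary search, moving right after label $0$ and left after label $1$.
All risks equal $1/2$ at all times.
In process 1, covariates are independent and uniform, and the upper half of the points have label $1$.
Some $h_l$ has risk zero.
Both processes have $V=0$.

In both processes, the number of zero labels in the window is binomial with parameters $w$ and $1/2$, and all points labeled $0$ precede all points labeled $1$.
The points are distinct in process 0, and distinct with probability at least $11/12$ in process 1.
Since the colors agree,
\[
\Pr\nolimits_1(E)\le\Pr\nolimits_0(E)+\tfrac16 .
\]
An error below $1/4$ forces $E$ in process 1 and excludes it in process 0.
This cannot happen with probability above $2/3$ in both.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:integer}]
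Fix an integer $M\ge k\max(5,1/V)$.
Call a list of distinct vectors $a_1,\dots,a_M\in\R^k$ \emph{spread} if each nonzero $v\in\Z^k$ has $|a_i^\top v|<1$ for at most $k$ indices.
A \emph{design of depth $T$} offers a spread list in each of $T$ rounds.
In each round, $n$ indices are selected, and later lists may depend on these selections.

We claim that for all $T\ge0$ and $\eta>0$, some design has the following property.
For each complete sequence of selections, there is a nonzero $u\in\Z^k$ with $|a^\top u|\le\eta$ for every selected vector $a$.

The case $T=0$ is trivial.
Given such a design of depth $T$, let $L$ bound $\|u\|_1$ over its finitely many sequences.
For a new first round, choose $a_1,\dots,a_M$ with entries algebraically independent over $\mathbb Q$.
Any $k$ of them are linearly independent, so multiplying them by a large integer makes the list spread.
After the selection, let $I$ be a set of $k-1$ indices containing the selected ones.
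Consider the tube
\[
\{v\in\R^k:|a_i^\top v|\le\eta/(kL)\text{ for all }i\in I\}.
\]
Minkowski's theorem gives a nonzero integer point in every such tube of positive width.
No such point has $a_i^\top v=0$, so this tube contains infinitely many integer points.
These points span $\R^k$.
Otherwise they would all be orthogonal to a nonzero integer vector $c$.
By algebraic independence, $c$ and the $a_i$ with $i\in I$ form a basis, so the points would lie in a bounded set.

Choose linearly independent integer points $v_1,\dots,v_k$ in the tube.
There is a basis of $\Z^k$ whose members are combinations of the $v_j$ with coefficients in $[0,1]$.
To obtain it, take for each $j$ an integer point in the span of $v_1,\dots,v_j$ with the least positive coefficient of $v_j$, and reduce its other coefficients modulo one.
Let $B$ have this basis as its columns.
Then $|a_i^\top Bu|\le\eta$ for $i\in I$ whenever $\|u\|_1\le L$.

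Continue with the design of depth $T$, replacing each of its vectors $a$ by $B^{-\top}a$ and each $u$ by $Bu$.
This preserves their inner products.
The lists remain spread because $B$ permutes $\Z^k$.
This proves the claim.

Now take $T=t$ and $\eta=1/(10nt)$, and fix a target $\beta\in\Z^k$.
To draw an observation, select a uniform index $i$ from the current list and an independent $\xi$ uniform on $[-1,1]$.
Set
\[
x=a_i,\qquad x_0=\beta^\top a_i+\xi,\qquad Y=\one\{\xi\le0\}.
\]
Keep the distribution fixed after time $t$.
At every time $s$, we have $R_s(\beta)=0$, and for nonzero $v\in\Z^k$,
\[
R_s(\beta+v)=\frac1{2M}\sum_{i=1}^M\min(1,|a_i^\top v|)\in\Big[\frac12-\frac k{2M},\ \frac12\Big].
\]
So Assumption~\ref{as:drift} holds, and every other model has risk at least $2/5$.
An error below $1/5$ thus implies the event $E_\beta$ that $\beta$ is the unique minimizer of $\hat R_t$.

The law of the selections does not depend on $\beta$.
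Condition on them, and let $u$ be the vector from the claim.
Changing the target to $\beta+u$ changes the law of each observation by at most $\eta$ in total variation.
Since $E_\beta$ and $E_{\beta+u}$ are disjoint, the conditional probabilities satisfy
\[
\Pr\nolimits_\beta(E_\beta)+\Pr\nolimits_{\beta+u}(E_{\beta+u})\le1.1 .
\]
Average over $\beta$ in a large integer box, and then over the selections.
Only finitely many vectors $u$ occur, so boundary effects vanish as the box grows.
Hence some $\beta$ has $\Pr_\beta(E_\beta)\le2/3$.
\end{proof}

\end{document}
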